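\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Laws}{\mathcal P}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\env}{\rho^{\sharp}}
\newcommand{\pred}{\langle\theta,x\rangle}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Complexity of Supervised Learning\\ with General Risk Functionals}
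\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk-sensitive learning replaces the average loss by another functional of the loss distribution. Uniform convergence is known for very broad classes of such risks, but efficient global minimization is known mainly for convex ones. We determine which risks can be minimized efficiently when the losses are bounded and convex in the parameters. Unless $\mathrm{P}=\mathrm{NP}$, a continuous risk can be minimized to every fixed accuracy in polynomial time \emph{if and only if it is risk averse}, that is, monotone in the increasing convex order. For every other risk we find the best possible guarantee: an efficient algorithm can compete with its least risk-averse majorant, and with no continuous benchmark that is anywhere smaller. A single list of $2^{O(1/\sqrt\eps)}$ models attains this guarantee for all risks at once, and the exponent in the running time is optimal under the Exponential Time Hypothesis. For a distortion function $g$ with concave majorant $\bar g$, the optimal approximation ratio is exactly $\sup \bar g/g$. Under a mild growth condition, the same threshold holds for unconstrained $\ell_1$ regression, and least squares and logistic regression are NP-hard to approximate for every nonconcave $g$.
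\end{abstract}

\section{Introduction}

The average loss is only one summary of how a model performs. A learner concerned with rare failures may prefer the Conditional Value at Risk (CVaR) \citep{ru00}. One concerned with outliers may discard the largest losses. One who models human preferences may reweight both tails, as in cumulative prospect theory \citep{tk92,lpr19}. Each of these objectives is a \emph{risk functional}: a function of the Cumulative Distribution Function (CDF) of the loss.

Leqi, Huang, Lipton and Azizzadenesheli \citep{source} treated the statistics of these objectives in one stroke. By estimating the loss CDF uniformly over a hypothesis class, they justified empirical risk minimization for all H\"older risks simultaneously. On the computational side they gave a gradient method for distortion risks, with a guarantee of approximate stationarity. Their excess risk bound, however, concerns a \emph{global} minimizer. This leaves a basic question. Even when the loss is convex in the parameters, for which risks can a near-minimizer be found, and what can be achieved for the others?

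We answer both parts for every continuous risk. The answer is governed by the increasing convex order, the classical way of saying that one loss distribution is worse than another for every risk-averse decision maker \citep{rs70}. Suppose that some model has loss CDF $F$. Convex programming can find a model whose loss CDF is at most $F$ in this order. We prove that nothing more can be guaranteed: for \emph{any} $G$ below $F$, it is NP-hard to find a model whose loss CDF differs noticeably from $G$. For example, even if some model has loss $0$ on half of the data and loss $1$ on the rest, an efficient algorithm may find only models whose losses are nearly all close to $1/2$. A risk that prefers the first distribution to the second cannot be minimized efficiently.

As in \citep{source}, a single theorem about CDFs thus settles the question for all risks. Our results are as follows.
\begin{enumerate}
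\item A characterization of the pairs of loss CDFs that are NP-hard to tell apart (Section~\ref{sec:cdf}).
\item The best polynomial-time guarantee for every continuous risk, an algorithm that attains it with optimal dependence on the accuracy, and the exact approximation ratio of every continuous distortion risk (Section~\ref{sec:erm}).
\item Lower bounds for unconstrained linear models: the same exact ratio for $\ell_1$ regression, and a dichotomy for least squares and logistic regression (Section~\ref{sec:linear}).
\end{enumerate}

\section{Related Literature}

Generalization bounds for risk-sensitive learning appear in \citep{khim20,lee20,source}. Concave distortions give convex objectives, which can be handled by linear programming \citep{ru00,os03} or by stochastic gradient methods \citep{mehta23}. For general rank-based objectives, the algorithms of \citep{source,xiao23} are guaranteed to reach approximately stationary points. Duchi and Namkoong \citep{dn19} avoid the nonconvexity of variance regularization by using a convex surrogate.

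Hardness is known for particular nonconvex risks, including value at risk \citep{br07} and trimmed regression \citep{bernholt06}. Strong inapproximability is known for agnostic learning of halfspaces \citep{fgkp09,gr09}, which is closely related to trimmed classification losses. Ordered weighted averages and distortion risks have also been studied in combinatorial optimization and under interval uncertainty \citep{kz15,baak24}. To our knowledge, earlier work neither classifies all risks under convex losses nor determines their approximation thresholds.

Several of our ingredients are classical. Risk measures that respect the increasing convex order are studied by Mao and Wang \citep{mw20}, and the convexity of the corresponding constraints is central to Dentcheva and Ruszczy\'nski \citep{dr03}. Guessing a coarse profile of the optimal costs is a standard device in ordered optimization \citep{cs19}. The exponent $1/\sqrt\eps$ is the metric entropy of convex Lipschitz functions on an interval \citep{bronshtein76}. Concave majorants of distortions arise in distributionally robust optimization \citep{pww20}. Our reductions start from Khot's Smooth Label Cover \citep{khot02}. They use the subspace encoding and decoding argument of Guruswami, Raghavendra, Saket and Wu \citep{grsw16} and Bri\"et, Regev and Saket \citep{brs17}, who applied them to norm optimization. We combine that encoding with martingale couplings, which lets us prescribe the entire loss distribution in both cases of the reduction.

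\section{Preliminaries}

Let $\Laws$ be the set of CDFs of random variables in $[0,1]$, with the Wasserstein distance $W_1(F,G)=\int|F-G|$. This space is compact. A \emph{continuous risk} is a continuous map $\rho:\Laws\to\R$. Its modulus of continuity is
\[
\omega_\rho(\eps)=\sup\{|\rho(F)-\rho(G)|:W_1(F,G)\le\eps\}.
\]
Examples include all risks that are H\"older in $W_1$ in the sense of \citep{source}, mean--variance, and the \emph{distortion risks}
\[
\rho_g(F)=\int_0^\infty g(1-F(t))\,dt .
\]
Throughout, a distortion $g:[0,1]\to[0,1]$ is continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$. We also write $\rho_g(U)$ for a nonnegative random variable $U$, bounded or not.

For $U\sim F$, the \emph{stop-loss transform} is $\pi_F(t)=\E(U-t)_+$. It is convex, has slopes in $[-1,0]$, and satisfies $\|\pi_F-\pi_G\|_\infty\le W_1(F,G)$. The \emph{increasing convex order} is defined by
\[
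G\preceq F\quad\Longleftrightarrow\quad \pi_G(t)\le\pi_F(t)\ \text{ for all }t\in[0,1].
\]
Equivalently, every nondecreasing convex function has no larger expectation under $G$ than under $F$. By Strassen's theorem \citep{strassen65}, this holds if and only if there are $Y\sim G$ and $Z\sim F$ with $\E[Z\mid Y]\ge Y$.

A \emph{convex instance} consists of a nonempty polytope $\Theta\subset\R^d$, given by rational inequalities, and losses $\ell_1,\dots,\ell_n:\Theta\to[0,1]$, each given as a maximum of rational affine functions. We write $\wh F_\theta$ for the empirical CDF of $\ell_1(\theta),\dots,\ell_n(\theta)$. The risk is fixed, while $n$ and $d$ are part of the input. By compactness, any continuous risk can be evaluated to a fixed accuracy from a finite table.

A \yes{} case and a \no{} case are \emph{NP-hard to distinguish} if a polynomial-time reduction maps satisfiable formulas to the first and unsatisfiable formulas to the second. A search task is NP-hard if a polynomial-time algorithm for it would imply $\mathrm P=\mathrm{NP}$.

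\section{Hardness of Distinguishing Loss CDFs}\label{sec:cdf}

We first study a problem that mentions no risk functional. For distinct $F,G\in\Laws$ and $\eps>0$, the problem $\textsc{Gap}(F,G,\eps)$ is to distinguish two kinds of convex instance:
\begin{itemize}
\item[] \yes: some $\theta\in\Theta$ has $W_1(\wh F_\theta,F)\le\eps$;
\item[] \no: every $\theta\in\Theta$ has $W_1(\wh F_\theta,G)\le\eps$.
\end{itemize}

\begin{theorem}\label{thm:gap}
If $G\preceq F$, then $\textsc{Gap}(F,G,\eps)$ is NP-hard for every $\eps>0$. Otherwise it is solvable in polynomial time for all sufficiently small $\eps$.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:cdf}. Call a vector $w$ \emph{$\tau$-flat} if $\|w\|_\infty\le\tau\|w\|_2$. The following lemma is a scale-free form of the argument in \citep{grsw16,brs17}.

\begin{lemma}\label{lem:flat}
For all $\tau,\delta\in(0,1)$ there is an integer $M$ with the following property. Given a finite set $V$ and a rational linear subspace $H\subseteq(\R^M)^V$, it is NP-hard to distinguish
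\begin{itemize}
\item[] \yes: there is $z\in H$ such that every block $z_v$ is a standard basis vector;
\item[] \no: for every $z\in H$, at least $(1-\delta)|V|$ blocks $z_v$ are $\tau$-flat.
\end{itemize}
\end{lemma}

To see how the order enters, suppose that $\E[Z\mid Y]=Y$. Draw $Y$, then draw $Z_1,\dots,Z_M$ independently from the law of $Z$ given $Y$, and consider the loss $Y+\sum_j z_v(j)(Z_j-Y)$. A basis vector selects one $Z_j$, so the loss has the law of $Z$. A flat vector with $\ell_1$ norm at most one averages out the fluctuations, so the loss is close to $Y$.

\section{Empirical Risk Minimization for General Risks}\label{sec:erm}

We now turn Theorem~\ref{thm:gap} into a statement about risks and give a matching algorithm. Omitted proofs are in Appendix~\ref{app:erm}.

\subsection{The Risk-Averse Envelope}

\begin{definition}
A risk $\rho$ is \emph{risk averse} if $G\preceq F$ implies $\rho(G)\le\rho(F)$. The \emph{risk-averse envelope} of a continuous risk $\rho$ is
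\[
\env(F)=\max\{\rho(G):G\in\Laws,\ G\preceq F\}.
\]
\end{definition}

The envelope is the smallest risk-averse functional above $\rho$. Risk aversion does not imply convexity of the objective. For instance, a minimum of risk-averse functionals is again risk averse.

\begin{lemma}\label{lem:trunc}
If $F,G\in\Laws$ and $\pi_G\le\pi_F+\eps$ on $[0,1]$, then $\rho(G)\le\env(F)+\omega_\rho(\eps)$.
\end{lemma}
\begin{proof}
Choose $c\in[0,1]$ with $\pi_G(c)=\min\{\eps,\pi_G(0)\}$. For $Y\sim G$, let $G'$ be the CDF of $\min\{Y,c\}$. On $[0,1]$ we have $\pi_{G'}=(\pi_G-\eps)_+\le\pi_F$, so $G'\preceq F$. Also $W_1(G,G')=\pi_G(c)\le\eps$.
\end{proof}

In particular, $\env$ is continuous, with modulus at most $\omega_\rho$.

\subsection{The Optimal Guarantee}

The algorithm produces a list of models without knowing the risk.

\begin{theorem}\label{thm:alg}
Given a convex instance and $\eps\in(0,1)$, let $m=\lceil\sqrt{3/\eps}\,\rceil$. By solving $16^m$ linear programs, each of size polynomial in $m$ and the size of the instance, one obtains a set $\mathcal L\subseteq\Theta$ with $|\mathcal L|\le16^m$ such that, for every continuous risk $\rho$,
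\[
\min_{\theta\in\mathcal L}\rho(\wh F_\theta)\ \le\ \min_{\theta\in\Theta}\env(\wh F_\theta)+\omega_\rho(\eps).
\]
\end{theorem}

The benchmark $\env$ cannot be lowered anywhere.

\begin{theorem}\label{thm:opt}
Let $\rho$ and $\rho'$ be continuous risks, and suppose that $\rho'(F)<\env(F)$ for some $F\in\Laws$. Then there is $c>0$ such that, given a convex instance, it is NP-hard to find $\wh\theta\in\Theta$ with
\[
\rho(\wh F_{\wh\theta})\le\min_{\theta\in\Theta}\rho'(\wh F_\theta)+c .
\]
\end{theorem}

Taking $\rho'=\rho$ gives the classification.

\begin{corollary}\label{cor:dich}
Assume $\mathrm P\ne\mathrm{NP}$. A continuous risk can be minimized on convex instances in polynomial time, to within every fixed additive error, if and only if it is risk averse.
\end{corollary}

\begin{remark}
The risk $\E U+c\operatorname{Var}(U)$, with $c\ge0$, is tractable in this sense exactly when $c\le1/2$. It equals $\min_{t\in[0,1]}\E[U+c(U-t)^2]$, and for $c\le1/2$ each integrand is convex and nondecreasing on $[0,1]$. For $c>1/2$, put a small mass $s$ at $0$ and the rest at $1$. Moving the small mass upward changes the risk at rate $s(1-2c(1-s))<0$, which violates risk aversion. The risk $\E U+c\sqrt{\operatorname{Var}(U)}$ is hard for every $c>0$, since it prefers the constant $1$ to $\mathrm{Bernoulli}(1-s)$ for small $s$.
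\end{remark}

For a risk-averse Lipschitz risk that can be evaluated efficiently, Theorem~\ref{thm:alg} reaches error $\eps$ in time $2^{O(1/\sqrt\eps)}$ times a polynomial. This is optimal under the Exponential Time Hypothesis \citep{ip01}, which implies that 3-SAT on $k$ variables cannot be solved in time $2^{o(k)}$.

\begin{proposition}\label{prop:eth}
There is an explicit risk-averse risk, $1$-Lipschitz in $W_1$, that cannot be minimized to error $\eps$ in time $2^{o(1/\sqrt\eps)}$ times a polynomial in the size of the instance, unless the Exponential Time Hypothesis fails.
\end{proposition}

\subsection{Distortion Risks}

Let $\bar g$ be the least concave majorant of a distortion $g$, and set
\[
\Gamma(g)=\sup_{0<u\le1}\frac{\bar g(u)}{g(u)}\in[1,\infty].
\]
Then $\Gamma(g)=1$ exactly when $g$ is concave. In our upper bounds, the weights $g(i/n)$ are supplied to the algorithm and we ignore the error of rounding them to rationals.

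\begin{theorem}\label{thm:ratio}
Let $g$ be a distortion. If $\Gamma(g)<\infty$, one linear program minimizes $\rho_g(\wh F_\theta)$ on convex instances to within the factor $\Gamma(g)$. For every constant $1\le c<\Gamma(g)$, approximation within the factor $c$ is NP-hard.
\end{theorem}

Thus replacing $g$ by its concave majorant is an optimal polynomial-time algorithm in the worst case. For $g(u)=(1-\lambda)u+\lambda u^2$ with $0\le\lambda<1$, the threshold is $1/(1-\lambda)$. For the Tversky--Kahneman weighting of losses, $g(u)=u^\gamma/(u^\gamma+(1-u)^\gamma)^{1/\gamma}$ with $\gamma=0.69$ \citep{tk92}, it is numerically about $1.23$. For any risk that discards a fixed fraction of the largest losses, it is infinite.

\section{Distortion Risk Minimization for Linear Models}\label{sec:linear}

The instances above use a specially designed parameter set and specially designed losses. We now show that hardness persists for ordinary linear predictors $x\mapsto\pred$, with $\theta$ ranging over all of $\R^d$. Probabilities in the next theorem refer to a uniformly random example $(x,y)$ from the data set. Proofs are in Appendix~\ref{app:linear}.

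\begin{theorem}\label{thm:hidden}
Let $(Y,D)$ be a finitely supported pair of real random variables, with rational values and probabilities, such that $\E[D\mid Y]=0$. Fix $q\in[1,2)$ and $\eps\in(0,1/2)$. For rational data sets whose labels have the law of $Y$, it is NP-hard to distinguish
\begin{itemize}
\item[] \yes: for some $\theta$, the pair $(y,\pred)$ has the law of $(Y,D+\xi)$ for some $\xi$ with $\E|\xi|^q\le\eps$;
\item[] \no: for every $\theta$,
\begin{equation}\label{eq:no}
\Prob(|\pred|>\eps)\le2\,\Prob(\pred>1/\eps)+\eps .
\end{equation}
\end{itemize}
\end{theorem}

Averaging \eqref{eq:no} over $\theta$ and $-\theta$ gives
\begin{equation}\label{eq:window}
\Prob(\eps<|\pred|\le1/\eps)\le\eps .
\end{equation}
So in the \no{} case, almost every prediction of every linear model is either negligible or enormous. In the \yes{} case, some model realizes a prescribed mean-preserving spread of the labels. The reduction replaces the constraints of Section~\ref{sec:cdf} by a small amount of heavy-tailed noise in the features.

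We apply this to the absolute loss $|y-\pred|$, the squared loss $(y-\pred)^2$, and the logistic loss $\log(1+e^{-y\pred})$ with $y\in\{\pm1\}$. In each case let $\OPT=\inf_{\theta\in\R^d}\rho_g(\wh F_\theta)$.

\begin{theorem}\label{thm:linear}
Let $g$ be a distortion with $g(u)=O(u^\gamma)$ as $u\to0$, for some $\gamma>1/2$.
\begin{enumerate}
\item[(i)] For the absolute loss, the factor $\Gamma(g)$ is achievable in polynomial time when it is finite, and every constant factor $1\le c<\Gamma(g)$ is NP-hard.
\item[(ii)] For the squared loss and for the logistic loss, the objective is convex if $g$ is concave. If $g$ is not concave, there are constants $0<\alpha<\beta$ such that it is NP-hard to distinguish $\OPT\le\alpha$ from $\OPT\ge\beta$.
\end{enumerate}
The growth condition is not needed for the squared loss.
\end{theorem}

The growth condition covers the Tversky--Kahneman weighting above and all Lipschitz distortions, which are the ones optimized in \citep{source}. For every nonconcave member of that class, no polynomial-time method can upgrade stationarity to approximate global optimality, even for logistic regression, unless $\mathrm P=\mathrm{NP}$.

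\begin{remark}
The NP-hardness results also apply to proper learning. A learner can be run on samples from the uniform distribution over a hard data set, and its output can then be checked. A randomized polynomial-time proper learner with the corresponding guarantee on the population risk would therefore imply $\mathrm{NP}=\mathrm{RP}$.
\end{remark}

\section{Discussion}

Once the loss CDF converges uniformly, continuity of a risk is enough for generalization. Efficient minimization under convex losses requires exactly one further property, risk aversion. When it fails, the risk-averse envelope describes what can still be guaranteed.

Three questions remain. First, our lower bounds concern proper learning, and we do not know whether improper predictors can avoid them. Second, the hard instances have growing dimension and parameter norm. It would be useful to find distributional assumptions under which prospect theory risks become tractable. Third, for least squares and logistic regression we have located the boundary of tractability, but not the optimal approximation ratio.

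\begin{thebibliography}{99}\small
\bibitem{baak24} W.~Baak, M.~Goerigk, A.~Kasperski, and P.~Zieli\'nski. An extension of ordered weighted averaging over intervals with application to optimization under risk. arXiv:2410.09786, 2024.
\bibitem{br07} S.~Benati and R.~Rizzi. A mixed integer linear programming formulation of the optimal mean/value-at-risk portfolio problem. \emph{European J. Oper. Res.}, 2007.
\bibitem{bernholt06} T.~Bernholt. Robust estimators are hard to compute. Technical report, Universit\"at Dortmund, 2006.
\bibitem{brs17} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 2017.
\bibitem{bronshtein76} E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.}, 1976.
\bibitem{cs19} D.~Chakrabarty and C.~Swamy. Approximation algorithms for minimum norm and ordered optimization problems. In \emph{STOC}, 2019.
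\bibitem{dr03} D.~Dentcheva and A.~Ruszczy\'nski. Optimization with stochastic dominance constraints. \emph{SIAM J. Optim.}, 2003.
\bibitem{dn19} J.~Duchi and H.~Namkoong. Variance-based regularization with convex objectives. \emph{JMLR}, 2019.
\bibitem{fgkp09} V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 2009.
\bibitem{gr09} V.~Guruswami and P.~Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.}, 2009.
\bibitem{grsw16} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms}, 2016.
\bibitem{ip01} R.~Impagliazzo and R.~Paturi. On the complexity of $k$-SAT. \emph{J. Comput. System Sci.}, 2001.
\bibitem{kz15} A.~Kasperski and P.~Zieli\'nski. Combinatorial optimization problems with uncertain costs and the OWA criterion. \emph{Theoret. Comput. Sci.}, 2015.
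\bibitem{khim20} J.~Khim, L.~Leqi, A.~Prasad, and P.~Ravikumar. Uniform convergence of rank-weighted learning. In \emph{ICML}, 2020.
\bibitem{khot02} S.~Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. In \emph{FOCS}, 2002.
\bibitem{lee20} J.~Lee, S.~Park, and J.~Shin. Learning bounds for risk-sensitive learning. In \emph{NeurIPS}, 2020.
\bibitem{source} L.~Leqi, A.~Huang, Z.~C. Lipton, and K.~Azizzadenesheli. Supervised learning with general risk functionals. arXiv:2206.13648, 2022.
\bibitem{lpr19} L.~Leqi, A.~Prasad, and P.~Ravikumar. On human-aligned risk minimization. In \emph{NeurIPS}, 2019.
\bibitem{mw20} T.~Mao and R.~Wang. Risk aversion in regulatory capital principles. \emph{SIAM J. Financial Math.}, 2020.
\bibitem{mehta23} R.~Mehta, V.~Roulet, K.~Pillutla, L.~Liu, and Z.~Harchaoui. Stochastic optimization for spectral risk measures. In \emph{AISTATS}, 2023.
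\bibitem{os03} W.~Ogryczak and T.~\'Sliwi\'nski. On solving linear programs with the ordered weighted averaging objective. \emph{European J. Oper. Res.}, 2003.
\bibitem{pww20} S.~Pesenti, Q.~Wang, and R.~Wang. Optimizing distortion riskmetrics with distributional uncertainty. Preprint, 2020.
\bibitem{rao62} R.~Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 1962.
\bibitem{ru00} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{J. Risk}, 2000.
\bibitem{rs70} M.~Rothschild and J.~E. Stiglitz. Increasing risk: I. A definition. \emph{J. Econom. Theory}, 1970.
\bibitem{strassen65} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 1965.
\bibitem{tk92} A.~Tversky and D.~Kahneman. Advances in prospect theory: Cumulative representation of uncertainty. \emph{J. Risk Uncertain.}, 1992.
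\bibitem{xiao23} R.~Xiao, Y.~Ge, R.~Jiang, and Y.~Yan. A unified framework for rank-based loss minimization. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:cdf}}\label{app:cdf}

We describe each data set by a random example, consisting of a uniform $v\in V$ and an independent finite experiment with rational probabilities. The experiment does not depend on the input formula. Listing its outcomes with the appropriate multiplicities gives, deterministically, a data set of size $O(|V|)$.

\subsection{Proof of Lemma~\ref{lem:flat}}

A Smooth Label Cover instance consists of a regular graph $(V,E)$ and a map $\Pi_{e,v}:[M]\to[M']$ for each edge $e$ and endpoint $v$. A labeling $L:V\to[M]$ satisfies $e=\{u,v\}$ if $\Pi_{e,u}(L(u))=\Pi_{e,v}(L(v))$. We use the following theorem of \citep{grsw16}, in the formulation of \citep{brs17}.

\begin{theorem}[Smooth Label Cover]\label{thm:slc}
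For every $\zeta>0$ there is an integer $t$ such that, for every $\sigma>0$, there are $M,M'$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies less than a $\zeta$ fraction. The instances have the following properties.
\begin{enumerate}
\item[(a)] For every $v$ and $j\ne j'$, at most a $\sigma$ fraction of the edges $e$ at $v$ have $\Pi_{e,v}(j)=\Pi_{e,v}(j')$.
\item[(b)] Every preimage $\Pi_{e,v}^{-1}(k)$ has at most $t$ elements.
\item[(c)] Every set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.
\end{enumerate}
\end{theorem}

Take $\zeta=\delta^2\tau^4/64$, and then take $\sigma$ with $\sigma(16t^2/\tau^2)^2\le\delta^2/4$. Let $H$ consist of all $z$ such that
\begin{equation}\label{eq:H}
\sum_{j\in\Pi_{e,u}^{-1}(k)}z_u(j)=\sum_{j\in\Pi_{e,v}^{-1}(k)}z_v(j)
\qquad\text{for all }e=\{u,v\}\in E,\ k\in[M'].
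\end{equation}
If $L$ satisfies every edge, the basis vectors indexed by the labels $L(v)$ solve \eqref{eq:H}.

Conversely, suppose that $z\in H$ and that the set $V_0$ of blocks that are not $\tau$-flat has size greater than $\delta|V|$. These blocks are nonzero. For $v\in V_0$ put
\[
A_v=\Big\{j:|z_v(j)|\ge\frac\tau2\|z_v\|_2\Big\},\qquad
B_v=\Big\{j:|z_v(j)|\ge\frac\tau{4t}\|z_v\|_2\Big\}.
\]
Then $1\le|A_v|\le4/\tau^2$ and $|B_v|\le16t^2/\tau^2$. Call an edge $e$ inside $V_0$ \emph{good} if $\Pi_{e,v}$ is injective on $B_v$ at both endpoints. By (a), a union bound and regularity, at most $\sigma(16t^2/\tau^2)^2|E|$ edges inside $V_0$ are not good. By (c), at least $\delta^2|E|/4$ are good.

Let $e=\{u,v\}$ be good, with $\|z_v\|_2\ge\|z_u\|_2$. Let $j\in A_v$ maximize $|z_v(j)|$, and put $k=\Pi_{e,v}(j)$. All other elements of $\Pi_{e,v}^{-1}(k)$ lie outside $B_v$. By (b), the right side of \eqref{eq:H} therefore has absolute value at least $\frac34\tau\|z_v\|_2\ge\frac34\tau\|z_u\|_2$. On the left side, the labels outside $B_u$ contribute at most $\frac14\tau\|z_u\|_2$, and at most one label lies in $B_u$. That label must exist and must belong to $A_u$.

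Label each $v\in V_0$ independently and uniformly from $A_v$, and label the other vertices arbitrarily. Every good edge is satisfied with probability at least $\tau^4/16$; a loop is always satisfied. Some labeling therefore satisfies at least a $\zeta$ fraction of the edges, so the instance is not a \no{} instance of Theorem~\ref{thm:slc}. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

If $G\not\preceq F$, then $\pi_G(t)>\pi_F(t)$ for some rational $t\in[0,1]$. The linear program $\min_\theta\pi_{\wh F_\theta}(t)$ separates the two cases whenever $2\eps<\pi_G(t)-\pi_F(t)$.

Now let $G\preceq F$, and assume $\eps\le1$. The construction does not require $F\ne G$.

\textbf{Step 1: a finite coupling.} Take $Y\sim G$ and $Z\sim F$ with $\E[Z\mid Y]\ge Y$. Rounding $Y$ down and $Z$ up to a fine rational grid preserves this inequality. The joint laws on that grid that satisfy it form a rational polytope, in which rational points are dense. We may therefore assume that $(Y,Z)$ has finitely many rational values and rational probabilities, at the cost of moving each marginal by at most $\eps/2$ in $W_1$.

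\textbf{Step 2: the instance.} Apply Lemma~\ref{lem:flat} with $\tau=\delta=\eps/4$, and let
\[
\Theta=\{z\in H:\ z_v\ge0\text{ and }\textstyle\sum_jz_v(j)\le1\text{ for all }v\}.
\]
This polytope contains $0$. Draw $v$ uniformly, draw $Y$, and draw $Z_1,\dots,Z_M$ independently from the law of $Z$ given $Y$. Put $Z_j'=Z_jY/\E[Z\mid Y]$, with $Z_j'=0$ if the denominator vanishes. Then $0\le Z_j'\le Z_j$ and $\E[Z_j'\mid Y]=Y$. The loss of this example is
\[
\ell(z)=\max\Big\{\,Y+\sum_jz_v(j)(Z_j'-Y),\ \ \max_j\,(2z_v(j)-1)Z_j\Big\}.
\]
The first term is a convex combination of numbers in $[0,1]$, and the second is at most $1$. Hence this is a convex instance.

\textbf{Step 3: the two cases.} If $z_v$ is the $j$th basis vector, then $\ell(z)=Z_j$. So in the \yes{} case some $z\in\Theta$ has exactly the loss law of $Z$.

If $z\in\Theta$ and $z_v$ is $\tau$-flat, then $\|z_v\|_2^2\le\|z_v\|_\infty\le\tau\|z_v\|_2$. Thus $\|z_v\|_2\le\tau\le1/2$, and the first term attains the maximum. Conditional independence gives $\E[(\ell(z)-Y)^2\mid v]\le\|z_v\|_2^2\le\tau^2$. In the \no{} case it follows that $\E|\ell(z)-Y|\le\tau+\delta=\eps/2$ for every $z\in\Theta$. Together with Step 1, this gives $W_1(\wh F_z,G)\le\eps$. \qed

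\section{Proofs for Section~\ref{sec:erm}}\label{app:erm}

\subsection{Proof of Theorem~\ref{thm:alg}}

Let $\mathcal K$ be the set of integer sequences $(k_j)_{j=-m}^{m+1}$ with $k_m=k_{m+1}=0$ and all $2m$ second differences in $\{-1,0,1,2\}$. Then $|\mathcal K|=16^m$. For $k\in\mathcal K$ define
\[
B_k(t)=\max_{|j|\le m}\Big\{\frac{k_j+1}{m^2}-\frac12\Big(t-\frac jm\Big)^2\Big\}.
\]
For each $k$, search for $\theta'\in\Theta$ with
\begin{equation}\label{eq:lp}
\frac1n\sum_{i=1}^n(\ell_i(\theta')-t)_+\le B_k(t)\qquad\text{for all }t\in\{0,m^{-2},2m^{-2},\dots,1\}.
\end{equation}
With auxiliary variables for the positive parts, this is a linear program. Whenever it is feasible, add one solution to $\mathcal L$.

Fix $\theta\in\Theta$ and write $\pi=\pi_{\wh F_\theta}$. We claim that some $k\in\mathcal K$ satisfies
\begin{equation}\label{eq:bracket}
\pi\le B_k\le\pi+2/m^2\quad\text{on }[0,1].
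\end{equation}
Consider the Moreau envelope $e(s)=\min_{t\in\R}\{\pi(t)+(t-s)^2/2\}$. It is convex and vanishes for $s\ge1$. The function $s^2/2-e(s)$ is also convex, being a supremum of affine functions. Hence the second differences of $j\mapsto m^2e(j/m)$ lie in $[0,1]$. Those of $k_j=\lceil m^2e(j/m)\rceil$ lie in $(-2,3)$, so $k\in\mathcal K$.

The upper bound in \eqref{eq:bracket} follows from $e(s)\le\pi(t)+(t-s)^2/2$. For the lower bound, fix $t\in[0,1]$ and a subgradient $p\in[-1,0]$ of $\pi$ at $t$. Replacing $\pi$ by its supporting line gives $e(s)\ge\pi(t)+p(s-t)-p^2/2$, that is,
\[
e(s)-\tfrac12(t-s)^2\ge\pi(t)-\tfrac12(s-t-p)^2 .
\]
Since $t+p\in[-1,1]$, some $s=j/m$ with $|j|\le m$ is within $1/(2m)$ of it. Thus $B_k(t)\ge\pi(t)+m^{-2}-m^{-2}/8$, which proves \eqref{eq:bracket}.

For this $k$, the point $\theta$ is feasible in \eqref{eq:lp}. So $\mathcal L$ contains a point $\theta'$ with $\pi_{\wh F_{\theta'}}\le\pi+2/m^2$ on the grid. The difference of two stop-loss transforms is $1$-Lipschitz, so $\pi_{\wh F_{\theta'}}\le\pi+3/m^2\le\pi+\eps$ on $[0,1]$. Lemma~\ref{lem:trunc} now gives $\rho(\wh F_{\theta'})\le\env(\wh F_\theta)+\omega_\rho(\eps)$ for every $\rho$. \qed

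\subsection{Proof of Theorem~\ref{thm:opt}}

Choose $G\preceq F$ with $\rho(G)=\env(F)$, and put $c=(\rho(G)-\rho'(F))/4$. Choose $\eps$ with $\omega_\rho(\eps)\le c$ and $\omega_{\rho'}(\eps)\le c$, and apply the reduction in the proof of Theorem~\ref{thm:gap}. In the \yes{} case, a point $\wh\theta$ as in the statement has $\rho(\wh F_{\wh\theta})\le\rho'(F)+2c=\rho(G)-2c$. In the \no{} case, every point has risk at least $\rho(G)-c$. Evaluating $\rho(\wh F_{\wh\theta})$ to accuracy $c/3$ distinguishes the cases. \qed

\subsection{Proof of Proposition~\ref{prop:eth}}

Let $\Delta_F(t)=\pi_F(t)-(1-t)^2/2$. The subtracted term is the stop-loss transform of the uniform law. Define
\[
\rho(F)=\max_{0\le t\le1/2}\ \min\{\Delta_F(t),\ \Delta_F(t+\tfrac12)\}.
\]
This risk is risk averse and $1$-Lipschitz in $W_1$, and it can be evaluated efficiently on a grid.

Given a formula with $k$ variables and three literals per clause, let $\Theta\subseteq[0,1]^k$ be its linear relaxation: in each clause, the values $\theta_j$ or $1-\theta_j$ of the literals sum to at least $1$. It contains $(\frac12,\dots,\frac12)$. Put $h=1/(4k)$ and $c_j=(2j-1)h$ for $j\in[2k]$. For $j\in[k]$, put $s_j=(1+\theta_j)/2$ and $s_{j+k}=(2-\theta_j)/2$. Use the $4k$ affine losses $c_j\pm hs_j$.

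The $j$th pair of losses has the same mass $2h$ and the same mean as the uniform law has on $[c_j-h,c_j+h]$. On that interval, the contributions of all other pairs to $\Delta_{\wh F_\theta}$ therefore cancel. For $|x|\le1$,
\[
\Delta_{\wh F_\theta}(c_j+hx)=2h^2\Big[\frac{\max\{s_j,|x|\}-x}{2}-\frac{(1-x)^2}{4}\Big]
=\frac{h^2}2\big(2\max\{s_j,|x|\}-1-x^2\big).
\]
For $s\ge1/2$, the maximum of $2\max\{s,|x|\}-1-x^2$ over $x$ is $2s-1$. Since $c_{j+k}=c_j+\frac12$, we obtain
\[
\rho(\wh F_\theta)=\frac{h^2}2\max_{j\in[k]}\min\{\theta_j,1-\theta_j\}.
\]
If the formula is satisfiable, the minimum is $0$. A point with risk at most $\eps=h^2/8$ then has every coordinate within $1/4$ of $\{0,1\}$. Each clause has a literal of value at least $1/3$, so rounding gives a satisfying assignment. Finally, $1/\sqrt\eps=O(k)$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

Order the losses as $\ell_{(1)}\ge\dots\ge\ell_{(n)}$ and set $\ell_{(n+1)}=0$. Then
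\[
\rho_g(\wh F_\theta)=\sum_{i=1}^n g(i/n)\,(\ell_{(i)}-\ell_{(i+1)}).
\]
Let $g_n$ be the least concave majorant of the points $(i/n,g(i/n))$. At these points $g\le g_n\le\bar g\le\Gamma(g)g$, so $\rho_g\le\rho_{g_n}\le\Gamma(g)\rho_g$ at every $\wh F_\theta$. The increments of $g_n$ are nonnegative and nonincreasing. Hence $\rho_{g_n}(\wh F_\theta)$ is a nonnegative combination of the functions
\[
\ell_{(1)}+\dots+\ell_{(k)}=\min_t\Big\{kt+\sum_i(\ell_i(\theta)-t)_+\Big\}.
\]
It is therefore convex, and minimizing it is a linear program. This gives the factor $\Gamma(g)$.

Now let $1\le c<\Gamma(g)$. The value $\bar g(u)$ is the supremum of the chords of $g$ over $u$. By continuity, there are rationals $0<a<u<b<1$ such that
\begin{equation}\label{eq:chord}
\Lambda:=(1-r)g(a)+rg(b)>c\,g(u),\qquad\text{where } r=\frac{u-a}{b-a}.
\end{equation}
Let $Y$ take the values $1,r,0$ with probabilities $a,\ b-a,\ 1-b$. Given $Y$, let $Z$ be $\mathrm{Bernoulli}(Y)$. Then $\E[Z\mid Y]=Y$ and $Z\sim\mathrm{Bernoulli}(u)$, so
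\[
\rho_g(Z)=g(u),\qquad\rho_g(Y)=\Lambda .
\]
By Theorem~\ref{thm:gap}, it is NP-hard to distinguish an optimum of at most $g(u)+\omega_{\rho_g}(\eps)$ from an optimum of at least $\Lambda-\omega_{\rho_g}(\eps)$. For small $\eps$, the second number exceeds $c$ times the first. \qed

\section{Proofs for Section~\ref{sec:linear}}\label{app:linear}

\subsection{Proof of Theorem~\ref{thm:hidden}}

Fix $p\in(q,2)$ and put $\kappa=\eps/6$. Let $S$ be a standard symmetric $p$-stable variable. It has a density and $\E|S|^q<\infty$. For independent copies $S_j$, the sum $\sum_jw_jS_j$ has the law of $\|w\|_pS$.

\textbf{Step 1: noise with no preferred scale.} Choose $R>1$ with $\Prob(1/R\le|S|\le R)\ge1-\kappa$, and an integer $m\ge1/\kappa$. Choose positive rationals $\eta_1,\dots,\eta_m$ with $\eta_1^q\,\E|S|^q\le\eps$ and $\eta_{i+1}<\eta_i\eps^2/R^2$. Let $\eta$ be uniform among them and independent of $S$, and put $T=\eta S$. An interval $(c,c/\eps^2]$ meets at most one of the intervals $[\eta_i/R,\eta_iR]$. Hence $\Prob(c<|T|\le c/\eps^2)\le2\kappa$ for all $c>0$. Since $T$ is symmetric, every independent random scale $\sigma\ge0$ satisfies
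\begin{equation}\label{eq:mix}
\Prob(|\sigma T|>\eps)\le2\,\Prob(\sigma T>1/\eps)+2\kappa .
\end{equation}

\textbf{Step 2: the data.} Apply Lemma~\ref{lem:flat} with $\delta=\kappa/3$ and with $\tau$ to be chosen in Step 3. Let $\theta\in\R^d$ be the coordinates of $z\in H$ in a rational basis; if $H=\{0\}$, use one feature that is always zero. Draw $v$ uniformly, draw $Y$, and draw $D_1,\dots,D_M$ independently from the law of $D$ given $Y$. Independently draw $\eta$ and $S_1,\dots,S_M$. The label is $y=Y$, and $x$ is defined by the identity
\begin{equation}\label{eq:features}
\pred=\sum_{j=1}^Mz_v(j)\,(D_j+\eta S_j).
\end{equation}
In the \yes{} case each block selects one index $j$, and we may take $\xi=\eta S_j$.

\textbf{Step 3: flat blocks.} Let $w=z_v$ be nonzero and $\tau$-flat. From $\|w\|_2^2\le\|w\|_\infty^{2-p}\|w\|_p^p$ we get $\|w\|_2\le\tau^{(2-p)/p}\|w\|_p$. Given $v$, the variable $\pred/\|w\|_p$ is the sum of a copy of $T$ and the variable $A=\sum_jw_jD_j/\|w\|_p$. The $D_j$ are uncorrelated and centered, so
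\[
\E A^2\le\tau^{2(2-p)/p}\,\E D^2 .
\]
For any $h>0$, the Kolmogorov distance between the laws of $T+A$ and $T$ is at most $\Prob(|A|>h)+\sup_t\Prob(|T-t|\le h)$. Since $T$ has a density, we can choose $h$ and then $\tau$ to make this at most $\kappa/3$. The choice does not depend on $M$.

In the \no{} case, all but a $\kappa/3$ fraction of the blocks are flat, and zero blocks give $\pred=0$. So for every $\theta$, the law of $\pred$ is within Kolmogorov distance $2\kappa/3$ of the law of $\sigma T$, where $\sigma=\|z_v\|_p$.

\textbf{Step 4: discretization.} Split the line into $2k$ intervals of equal probability under $S$. Replace $S$ on each interval by a rational number that is within $1/k$ of the endpoint nearer to zero and is no larger in absolute value. This does not increase $\E|S|^q$. Doing so in each coordinate gives finitely supported rational laws that converge weakly to the law of $(S_1,\dots,S_M)$ as $k\to\infty$. Weak convergence to an absolutely continuous law on $\R^M$ is uniform over halfspaces \citep{rao62}. For a sufficiently large constant $k$, the replacement therefore moves the law of $\pred$ by at most $\kappa/3$ in Kolmogorov distance, uniformly in $\theta$.

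The total distance from the law of $\sigma T$ is now at most $\kappa$. Transferring \eqref{eq:mix} to $\pred$ costs at most $4\kappa$, which gives \eqref{eq:no}. \qed

\subsection{Auxiliary Lemmas}

The stable noise has infinite variance, so for least squares we also need a version without it.

\begin{lemma}\label{lem:gauss}
Let $(Y,D)$ be as in Theorem~\ref{thm:hidden} and let $\eps>0$. For rational data sets whose labels have the law of $Y$, it is NP-hard to distinguish
\begin{itemize}
\item[] \yes: for some $\theta$, the pair $(y,\pred)$ has the law of $(Y,D)$;
\item[] \no: for every $\theta$ and every label value, the conditional law of $\pred$ is within Kolmogorov distance $\eps$ of the law of $\sigma N$, for a standard normal $N$ and some independent $\sigma\ge0$.
\end{itemize}
In both cases $x=0$ at every label value for which $D$ is conditionally zero.
\end{lemma}
\begin{proof}
Use \eqref{eq:features} with $\eta=0$. Condition on a label value for which $D$ is not identically zero, and on a nonzero $\tau$-flat block $w$. By the Berry--Esseen theorem, $\sum_jw_jD_j$ is within Kolmogorov distance $C\|w\|_3^3/\|w\|_2^3\le C\tau$ of a centered normal variable. Here $C$ depends only on the law of $(Y,D)$. Choose $\tau$ and $\delta$ with $C\tau+\delta\le\eps$.
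\end{proof}

\begin{lemma}\label{lem:limit}
If nonnegative variables $U_k$ converge in law to $U$, then $\liminf_k\rho_g(U_k)\ge\rho_g(U)$. If also $g(u)=O(u^\gamma)$ and $\sup_k\E U_k^q<\infty$ with $q\gamma>1$, then $\rho_g(U_k)\to\rho_g(U)$.
\end{lemma}
\begin{proof}
We have $g(\Prob(U_k>t))\to g(\Prob(U>t))$ for almost every $t$. Fatou's lemma gives the first claim. For the second, Markov's inequality gives the integrable bound $\min\{1,Ct^{-q\gamma}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

The algorithm in (i) and the convexity in (ii) follow from the first paragraph of Appendix~\ref{app:ratio}. It remains to prove the lower bounds.

We use the numbers $a,u,b,r,\Lambda$ from \eqref{eq:chord}, with $c=1$ in part (ii). Let $B$ be an independent $\mathrm{Bernoulli}(r)$ variable. Note that
\begin{equation}\label{eq:gain}
(1-r)\big(g(u)-g(a)\big)-r\big(g(b)-g(u)\big)=g(u)-\Lambda<0 .
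\end{equation}
Put $u_0=\max\{t:g(t)=0\}<1$. Unless we specify $q=1$, we apply Theorem~\ref{thm:hidden} with a fixed $q\in[1,2)$ satisfying $q\gamma>1$. In regression we replace $\theta$ by $-\theta$, so that the residual is $y+\pred$. All $o(1)$ terms refer to $\eps\to0$ and are uniform over the instances.

\paragraph{Absolute loss.}
Take $(Y,Z)$ from Appendix~\ref{app:ratio} and put $D=Z-Y$. In the \yes{} case, Lemma~\ref{lem:limit} gives $\OPT\le\rho_g(|Z+\xi|)=g(u)+o(1)$. In the \no{} case, \eqref{eq:window} and $y\in[0,1]$ show that every $\theta$ has $|y+\pred|\ge y-\eps$ with probability at least $1-\eps$. Hence, for small $\eps$,
\[
\OPT\ge(r-\eps)\,g(b-\eps)+(1-r)\,g(a-\eps)=\Lambda-o(1).
\]
Since $\Lambda>c\,g(u)$, part (i) follows.

\paragraph{Squared loss, $u_0>0$.}
Choose a rational $s\in(0,u_0)$. Let $Y=1$, and let $1+D$ equal $1/s$ with probability $s$ and $0$ otherwise. Apply Theorem~\ref{thm:hidden} with $q=1$ and small $\eps$. In the \yes{} case, some residual exceeds $\sqrt\eps$ in absolute value with probability at most $s+\sqrt\eps\le u_0$, so $\OPT\le\eps$. In the \no{} case, \eqref{eq:window} gives $\OPT\ge(1-\eps)^2g(1-\eps)=1-o(1)$.

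\paragraph{Squared loss, $u_0=0$.}
Let $Y$ take the values $2,1,0$ with probabilities $a,\ b-a,\ 1-b$. For $W$ independent of $Y$, put
\[
\Phi(W)=\rho_g\big((Y+\mathbf 1_{\{Y=1\}}W)^2\big).
\]
For a law $\lambda$ of $\sigma$ on the compact space $[0,\infty]$, let $P_\lambda(t)=\Prob(|Y+\mathbf 1_{\{Y=1\}}\sigma N|>t)$. We count the event $\{Y=1,\sigma=\infty\}$ as exceeding every $t$. For $t\ne1$, the map $\lambda\mapsto P_\lambda(t)$ is weakly continuous. Define
\[
\Phi_\eps=\inf_\lambda\int_0^\infty2t\,g\big((P_\lambda(t)-2\eps)_+\big)\,dt .
\]
By compactness and Fatou's lemma, $\Phi_0$ is attained and $\Phi_\eps\to\Phi_0$ as $\eps\to0$. Let $\sigma_*$ be a minimizing scale. Since $\Phi_0\le\Phi(0)<\infty$ and $g$ is positive on $(0,1]$, the scale $\sigma_*$ is finite almost surely. Thus $\Phi_0=\Phi(\sigma_*N)$.

We claim that some centered $W$, with finitely many rational values and rational probabilities, has $\Phi(W)<\Phi_0$.

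If $\sigma_*=0$ almost surely, take $W=s(B-r)$ for a small rational $s>0$. The two new residuals $1+s(1-r)$ and $1-sr$ receive the weights $g(u)-g(a)$ and $g(b)-g(u)$. By \eqref{eq:gain},
\[
\Phi(W)-\Phi_0=2s\,(g(u)-\Lambda)+O(s^2)<0 .
\]
Otherwise $\sigma_*N$ is symmetric and unbounded. Clip it to $[-2,2]$. This increases no absolute residual and removes all absolute residuals above $3$. Since $g$ is positive on $(0,1]$, the value of $\Phi$ strictly decreases. A sufficiently fine symmetric rational discretization of the clipped variable retains the strict inequality. This proves the claim.

Apply Lemma~\ref{lem:gauss} with $D=\mathbf 1_{\{Y=1\}}W$. In the \yes{} case $\OPT\le\Phi(W)$. In the \no{} case $\OPT\ge\Phi_\eps$, which exceeds $\Phi(W)$ for small $\eps$.

\paragraph{Logistic loss, $u_0=0$.}
Write $\phi(t)=\log(1+e^{-t})$. The loss depends on an example only through the product of its class label and its features. Given data from Theorem~\ref{thm:hidden}, take this product to be the vector $(y,x)$. The parameter $(t,\theta)$ then has margin $ty+\pred$.

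Let $Y$ take the values $-h,1,2$ with probabilities $a,\ b-a,\ 1-b$, where $h>0$ is a small rational. Put $\psi(t)=\rho_g(\phi(tY))$. Sorting the three losses gives
\[
\psi(t)=\begin{cases}
g(a)\phi(-ht)+(g(b)-g(a))\phi(t)+(1-g(b))\phi(2t),&t\ge0,\\
g(1-b)\phi(2t)+(g(1-a)-g(1-b))\phi(t)+(1-g(1-a))\phi(-ht),&t\le0.
\end{cases}
\]
Each branch is convex, and $\psi(t)\to\infty$ as $|t|\to\infty$. We have $g(b)>g(a)$ by \eqref{eq:chord}, and $g(1-b)>0$. So for small $h$, both one-sided derivatives at $0$ are negative, and $\psi$ attains its global minimum at some $t_*>0$.

Let $D=-s\,\mathbf 1_{\{Y=1\}}(B-r)$. By \eqref{eq:gain}, a sufficiently small rational $s>0$ satisfies
\[
\alpha_0:=\rho_g\big(\phi(t_*(Y+D))\big)=\psi(t_*)+s\,t_*|\phi'(t_*)|\,(g(u)-\Lambda)+O(s^2)<\psi(t_*).
\]
Apply Theorem~\ref{thm:hidden} to $(Y,D)$. Since $\phi$ is Lipschitz, Lemma~\ref{lem:limit} gives $\OPT\le\alpha_0+o(1)$ in the \yes{} case.

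We show that $\OPT\ge\psi(t_*)-o(1)$ in the \no{} case. Otherwise there are $\eps_k\to0$, corresponding \no{} instances, and parameters $(t_k,\theta_k)$ whose risks are at most a constant $\psi_0<\psi(t_*)$. Put
\[
\lambda_k=\max\{1,|t_k|\},\qquad p_k=\Prob\big(\langle\theta_k,x\rangle<-\lambda_k/\eps_k\big).
\]
On the event defining $p_k$, the loss is at least $1/\eps_k-2$. Hence $g(p_k)(1/\eps_k-2)\le\psi_0$, which forces $p_k\to0$. Applying \eqref{eq:no} to $-\theta_k/\lambda_k$ shows that $\langle\theta_k,x\rangle/\lambda_k\to0$ in probability.

If $t_k\to\pm\infty$ along a subsequence, the margins divided by $|t_k|$ converge in law to $\pm Y$. Either limit is negative with positive probability, so the risks would diverge. Thus $t_k\to t\in\R$ along a subsequence, and the margins converge in law to $tY$. Lemma~\ref{lem:limit} gives $\psi(t)\le\psi_0<\psi(t_*)$, a contradiction.

\paragraph{Logistic loss, $u_0>0$.}
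Choose rationals $f,s\in(0,1)$ with $f+s<u_0<(1+f)/2$. Let $Y=0$, and let $D$ equal $1$ with probability $1-s$ and $-(1-s)/s$ otherwise. Apply Theorem~\ref{thm:hidden} with $q=1$ and small $\eps$. Take $x$ as the product of class label and features, and pad the data set so that a fraction $f$ of it consists of added zero vectors.

In the \yes{} case, some $\theta$ has margin at least $1/2$ outside a fraction $f+s+2\eps\le u_0$ of the data. Scaling $\theta$ up shows that $\OPT=0$.

In the \no{} case, apply \eqref{eq:no} to $-\eps\theta$. On the unpadded data this gives $\Prob(\pred>1)\le\Prob(\pred<-1)+\eps$, and hence $\Prob(\pred\le1)\ge(1-\eps)/2$. Therefore
\[
\OPT\ge\phi(1)\,g\Big(f+\frac{(1-f)(1-\eps)}2\Big),
\]
which is a positive constant for small $\eps$. This completes the proof. \qed

\end{document}
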